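# The Sharp Entrywise Error of L2 Probabilistic Factorizations under Bounded Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ product distributions, viewed as an array of order $d$, is perturbed by at most $\epsilon$ in each entry and then refitted under the $L_2$ loss. Hazan and Shashua (2007) bounded the entrywise error of the fit by $2\sqrt\epsilon$. We determine the worst-case error for all $k$ and $\epsilon$, up to a factor depending only on $d$. It is $\min\{\sqrt\epsilon,\ \epsilon+1/k\}$ for matrices and $\min\{\sqrt\epsilon,\ \epsilon+k^{-d/(2d-1)}\}$ for $d\ge3$. The new tensor bound also holds at suitable local optima. For matrices, choosing the number of factors from the data with $s$ factors to spare reduces the error to $O(\epsilon+\sqrt{\epsilon/s})$. We also find the exact constant in front of $\sqrt\epsilon$ when $k\ge2$ is fixed and $\epsilon\to0$.

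## 1 Introduction

The subject of this paper is the least-squares fit of a latent class model to a real array $G$ of order $d\ge2$:

$$L_k=\min_{P\in\mathcal Q_k}\|G-P\|_F^2, \tag{1}$$

where the model family is

$$\mathcal Q_k=\Big\{\sum_{j=1}^k\lambda_jH_j\ :\ H_j=\otimes_{i=1}^d\mathbf u_i^j,\ \text{ and }\boldsymbol\lambda,\ \mathbf u_i^j\text{ are probability vectors}\Big\}. \tag{2}$$

A *probability array* is a non-negative array whose entries sum to one. Thus $\mathcal Q_k$ consists of the probability arrays that are sums of at most $k$ non-negative rank-1 arrays. This set is compact, and $P_k^*$ denotes any minimizer of eqn. 1. For $d=2$ the model is that of pLSA (Hofmann, 1999). Following Hazan and Shashua (2007), we call the problem pNMF for matrices and pNTF in general.

Suppose that $G=P_0+E$, where $P_0$ is a probability array and all that is known about the noise is $\|E\|_\infty\le\epsilon$. Here $\|\cdot\|_\infty$ is the largest absolute entry, and $0<\epsilon\le1$. The main bound of Hazan and Shashua (2007, Proposition 1) is

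$$\|P_0-P_k^*\|_\infty\le2\sqrt\epsilon\qquad\text{for }P_0\in\mathcal Q_k. \tag{3}$$

They state it for matrices, and their proof works for every $d$. The bound does not depend on the size of the array and needs no assumption on the factors.

To our knowledge, eqn. 3 has not been improved in this generality. Hazan et al. (2007) study robustness under a different loss, the Tsallis divergence. Lim and Comon (2009) and Qi et al. (2016) treat existence, optimality conditions and uniqueness of best non-negative approximations. The entrywise perturbation bounds of Abbe et al. (2020) and Bhardwaj and Vu (2023) concern spectral methods, and assume random noise and a spectral gap. Chhor et al. (2024) and Tang et al. (2026) estimate low-rank probability arrays from multinomial samples, in the $L_1$ and Frobenius norms.

Let $W_d(k,\epsilon)$ be the supremum of $\|P_0-P_k^*\|_\infty$ over all array sizes, all $P_0\in\mathcal Q_k$, all $\|E\|_\infty\le\epsilon$ and all minimizers. Let $\overline W_d(k,\epsilon)$ be the same supremum when $G$ must itself be a probability array, as it is for co-occurrence data. We make three contributions.

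**[1]:** We show that, up to factors depending only on $d$, both $W_d(k,\epsilon)$ and $\overline W_d(k,\epsilon)$ equal

$$\min\{\sqrt\epsilon,\ \epsilon+k^{-\gamma_d}\},\qquad\text{where }\ \gamma_2=1\ \text{ and }\ \gamma_d=\frac d{2d-1}\ \text{ for }d\ge3. \tag{4}$$

This improves the order of eqn. 3 wherever an improvement is possible. The exponent falls from $1$ to $3/5$ on passing from matrices to 3-way arrays.

**[2]:** For matrices we bound the errors of all model sizes together. Eqn. 3 says that one squared error is $O(\epsilon)$. We show that, after subtracting $2\epsilon$ from each error, the sum of the squares over all sufficient model sizes is still $O(\epsilon)$. This gives a rule for choosing the number of factors whose worst-case error is optimal up to a constant.

**[3]:** For fixed $k\ge2$ and $\epsilon\to0$, we show that the constant $2$ in eqn. 3 is exact for general noise, and that the exact constant for co-occurrence data is $\sqrt2$.

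Matrices are treated in Section 2, tensors in Section 3 and the constants in Section 4. The proofs are collected in the Appendix.

## 2 In Favor of Additional Factors in pNMF

In this section $d=2$. Eqn. 3 is proved by bounding the Frobenius norm of the error. That argument cannot rule out that the whole error sits in one entry. However, one additional factor suffices to rewrite a full row of a matrix, so a large error in one entry should make that factor valuable. Its value is

$$\Delta_k=L_k-L_{k+1}\ge0,$$

which depends only on the data. We have the following result.

**Proposition 1** *Let $P_0$ be any probability matrix, and let $\|G-P_0\|_\infty\le\epsilon$. Then for every $k\ge1$,*

$$\|P_0-P_k^*\|_\infty\le2\epsilon+\sqrt{8\Delta_k}\le2\epsilon+\frac4{k+1}.$$

*If $P_0\in\mathcal Q_r$, then $\sum_{k\ge r}\Delta_k\le4\epsilon$. Consequently, with $z_+=\max\{z,0\}$,*

$$\sum_{k=r}^\infty\big(\|P_0-P_k^*\|_\infty-2\epsilon\big)_+^2\le32\,\epsilon .$$

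Proof: see Appendix. □

For $\epsilon\le1/4$ the first bound is below $2\sqrt\epsilon$ as soon as $k\ge4/\sqrt\epsilon$. It is linear in the noise once $k\ge1/\epsilon$.

The bound on the series is useful even when the number of factors does not grow with $1/\epsilon$. Given a budget of $K$ factors, let $\hat k$ minimize $\Delta_k$ over $1\le k\le K$. This rule uses neither $r$ nor $\epsilon$. Since $\Delta_{\hat k}$ is at most $\Delta_K$, and at most the average of $\Delta_r,\dots,\Delta_K$, we obtain:

**Corollary 1** *If $P_0\in\mathcal Q_r$ and $r\le K$, then*

$$\|P_0-P^*_{\hat k}\|_\infty\le2\epsilon+\min\Big\{\frac4{K+1},\ \sqrt{\frac{32\,\epsilon}{K-r+1}}\Big\}.$$

In the worst case no other choice of $k\le K$ does better by more than a constant factor, even a choice made with knowledge of $P_0$:

**Proposition 2** *For all $1\le r\le K$ and $0<\epsilon\le1$ there are $P_0\in\mathcal Q_r$ and a probability matrix $G$ with $\|G-P_0\|_\infty\le\epsilon$ such that, for every $k\le K$ and every minimizer $P_k^*$,*

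$$\|P_0-P_k^*\|_\infty\ge\max\Big\{\epsilon,\ \frac18\min\Big\{\frac1K,\sqrt{\frac\epsilon{K-r+1}}\Big\}\Big\}.$$

Proof: see Appendix. □

Our lower bounds concern the $L_2$ fit, not arbitrary estimators. For example, if $P_0\in\mathcal Q_k$, then a point of $\mathcal Q_k$ closest to $G$ in the infinity norm is within $2\epsilon$ of $P_0$.

## 3 pNTF: A Different Exponent Beyond Matrices

A *slice* of an array is the set of cells $x=(x_1,\dots,x_d)$ with one coordinate fixed. For $d\ge3$ a slice can have large rank, so one additional factor can no longer rewrite it. We use optimality conditions instead, and these also hold at local optima.

Call a factorization $P=\sum_{j=1}^k\lambda_jH_j$ *stationary* if the loss cannot be lowered by changing only $\boldsymbol\lambda$, or only one vector $\mathbf u_i^j$, within its simplex. Fixed points of the alternating scheme of Hazan and Shashua (2007) are stationary. Call a stationary factorization *stable* if the loss also cannot be lowered by replacing a factor of smallest weight with a point mass and choosing $\boldsymbol\lambda$ anew. Every factorization of a global minimizer is stable. Define

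$$\eta=\max_x\,(G-P)(x)-\langle G-P,P\rangle .$$

Up to a factor of 2, this is the duality gap of Frank and Wolfe (1956) over the set of all probability arrays. Bounding such a gap by exchanging one atom for another is familiar from sparse approximation over the simplex (Clarkson, 2010). The gap limits how far $P$ can fall *below* $G$, relative to the average residual $\langle G-P,P\rangle$. The main work is to show that it also limits this average, and limits how far $P$ can rise *above* $G$.

**Proposition 3** *Let $d\ge2$, let $P_0$ be any probability array, and let $\|G-P_0\|_\infty\le\epsilon$. Every stationary factorization satisfies*

$$\|P_0-P\|_\infty\le2\epsilon+\eta+\sqrt d\;\eta^{d/(2d-1)} .$$

*Every stable factorization has $\eta\le1/k$, and therefore*

$$\|P_0-P\|_\infty\le2\epsilon+(1+\sqrt d)\,k^{-d/(2d-1)} .$$

Proof: see Appendix. □

For matrices, Proposition 1 gives a better exponent at the global optimum. In every higher order the exponent above is exact:

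**Proposition 4** *For every $d\ge3$ there is $c_d>0$ with the following property. For all $k\ge1$ and $0<\epsilon\le1$ there are $P_0\in\mathcal Q_k$ and a probability array $G$ with $\|G-P_0\|_\infty\le\epsilon$ such that every minimizer satisfies*

$$\|P_0-P_k^*\|_\infty\ge c_d\min\{\sqrt\epsilon,\ k^{-d/(2d-1)}\}.$$

Proof: see Appendix. □

In the example, many rank-1 terms overlap in a single cell, and the data has a zero in that cell. Reproducing the zero requires splitting these terms, while the noise occupies the factors needed to do so. The proof is a quantitative fooling-set argument (for fooling sets, see Fiorini et al., 2013). It combines the hidden variable of the mixture with the cut-and-paste identity for rank-1 arrays, as do the information-theoretic bounds on non-negative rank of Braun and Pokutta (2013).

Together, the four propositions give our main result.

**Theorem 1** *Let $\gamma_d$ be as in eqn. 4. Put $C_2=4$ and $C_d=1+\sqrt d$ for $d\ge3$. For every $d\ge2$ there is $c'_d>0$ such that, for all $k\ge1$ and $0<\epsilon\le1$,*

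$$c'_d\min\{\sqrt\epsilon,\ \epsilon+k^{-\gamma_d}\}\ \le\ \overline W_d(k,\epsilon)\ \le\ W_d(k,\epsilon)\ \le\ \min\{2\sqrt\epsilon,\ 2\epsilon+C_d\,k^{-\gamma_d}\}.$$

Proof: The upper bound follows from eqn. 3 and Propositions 1 and 3. A matrix is an array of order $d$ whose remaining modes have size one, so Proposition 2 gives $\overline W_d\ge\epsilon$ for every $d$. Proposition 2 with $r=K=k$, and Proposition 4, bound $\overline W_d$ below by a constant times $\min\{\sqrt\epsilon,k^{-\gamma_d}\}$. Finally, $\min\{\sqrt\epsilon,\epsilon+z\}\le\epsilon+\min\{\sqrt\epsilon,z\}$. □

## 4 The Exact Constant for Small Noise

When $k$ is fixed and $\epsilon\to0$, the worst-case error has order $\sqrt\epsilon$. Its constant depends on whether the data is a probability array.

**Proposition 5** *For all $d$, $k$ and $\epsilon$ we have $\overline W_d(k,\epsilon)\le\sqrt{2\epsilon}+\epsilon$. For all fixed $d\ge2$ and $k\ge2$,*

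$$\lim_{\epsilon\to0}\frac{W_d(k,\epsilon)}{\sqrt\epsilon}=2\qquad\text{and}\qquad\lim_{\epsilon\to0}\frac{\overline W_d(k,\epsilon)}{\sqrt\epsilon}=\sqrt2 .$$

Proof: see Appendix. □

## 5 Summary

The worst-case entrywise error of the $L_2$ fit passes through three regimes as the number of factors grows: first $\sqrt\epsilon$, then $k^{-\gamma_d}$, and finally $\epsilon$. The exponent in the middle regime is $1$ for matrices and $d/(2d-1)$ in higher order. For matrices, spare factors reduce the error in the first regime as well, at the rate given by Corollary 1 and Proposition 2. We leave open whether that rate is attained by always using the full budget $K$, and what its sharp analogue is for tensors.

## A Proofs of Propositions

We write $\chi_y$ for the point mass at the cell $y$, and $A(Z)$ for the sum of an array $A$ over a set $Z$ of cells. Any two probability arrays satisfy $\|A-B\|_F^2\le2$ and $\|A-B\|_1\le2$. Hence every probability array $P$ satisfies

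$$\|G-P\|_F^2=\|E\|_F^2-2\langle E,P-P_0\rangle+\|P-P_0\|_F^2\ \ge\ \|E\|_F^2-4\epsilon+\|P-P_0\|_F^2. \tag{5}$$

If $P_0\in\mathcal Q_k$ then $L_k\le\|E\|_F^2$, and eqn. 3 follows. This is the argument of Hazan and Shashua.

For a stationary factorization $P=\sum_j\lambda_jH_j$, put

$$D=P-P_0,\qquad\tau=\langle G-P,P\rangle,\qquad S(x)=G(x)-P(x)-\tau,$$

so that $\eta=\max_xS(x)$. Also put

$$\theta=\tau-\epsilon,\qquad\sigma=\max_x\min\{P(x),-S(x)\}.$$

For any probability array $P'$ the entries of $P'-P$ sum to zero, so

$$\|G-P\|_F^2-\|G-P'\|_F^2=2\langle S,P'-P\rangle-\|P'-P\|_F^2. \tag{6}$$

Part (a) of the next lemma is the usual first-order condition.

**Lemma 1** *For a stationary factorization:*

*(a) If $\lambda_j>0$, then $\sum_{x\in Z}S(x)H_j(x)=0$ for every slice $Z$. Hence $\langle S,H_j\rangle=\langle S,P\rangle=0$, every slice with $P(Z)>0$ contains a cell where $S\ge0$, and $\eta\ge0$.*

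*(b) $S+D\le-\theta$ in every cell, and $\|D\|_\infty\le2\epsilon+\eta+\max\{\theta,\sigma\}$.*

*(c) If the factorization is stable, then $\eta\le1/k$.*

Proof: (a) Weight can be moved in either direction between two positive $\lambda_j$. So $\langle G-P,H_j\rangle$ is the same for all such $j$, and it equals its weighted average $\tau$. Likewise, mass can be moved between two positive coordinates of $\mathbf u_i^j$. So the conditional mean of $G-P$ under $H_j$, given $x_i=l$, is the same for all $l$ with $\mathbf u_i^j(l)>0$. It therefore also equals $\tau$.

(b) We have $S+D=E-\tau\le-\theta$, and $-D=\tau+S-E\le2\epsilon+\eta+\theta$. Some cell has $D\le0$, and evaluating $\tau=E-S-D$ there gives $\tau\ge-\epsilon-\eta$. Hence $D\le2\epsilon+\eta-S$ everywhere. Since also $D\le P$, we get $D\le2\epsilon+\eta+\sigma$.

(c) Let $S(y)=\eta$, and let $\lambda_j\le1/k$ be the smallest weight. If $\lambda_j>0$, take $P'=P+\lambda_j(\chi_y-H_j)$. By eqn. 6 the loss falls by at least $2\lambda_j(\eta-\lambda_j)$, so $\eta\le\lambda_j$. If $\lambda_j=0$, take $P'=P+s(\chi_y-P)$ with $0<s\le1$. The loss falls by at least $2s(\eta-s)$, and letting $s\to0$ gives $\eta=0$. □

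**Proof of Proposition 1:** Let $P=P_k^*$. Suppose that $z>0$ and that $A,B$ are probability matrices with

$$\langle S,A-B\rangle\ge z\qquad\text{and}\qquad P+\tfrac z2(A-B)\in\mathcal Q_{k+1}.$$

Then eqn. 6 gives $\Delta_k\ge z^2-z^2/2$, that is, $z\le\sqrt{2\Delta_k}$. We apply this to each of $\eta,\sigma,\theta$ that is positive. Note that a probability matrix differing from $P$ in one row lies in $\mathcal Q_{k+1}$: zero that row in every factor, and add the new row as one more factor.

*For $z=\eta$.* Take $A=\chi_y$ with $S(y)=\eta$, and $B=P$. Since $\eta\le1$, the new matrix is a convex combination of $P$ and $\chi_y$.

*For $z=\sigma$.* Take a cell $x$ with $P(x)\ge\sigma$ and $S(x)\le-\sigma$. By Lemma 1(a) its row contains a cell $y$ with $S(y)\ge0$. Take $A=\chi_y$ and $B=\chi_x$.

*For $z=\theta$.* The non-zero rows of $P$ carry all of its mass, so $D$ has a non-negative sum on one of them. This row contains a cell $y$ with $S(y)\ge0$, and $D(y)\le-\theta$ by Lemma 1(b). Therefore $D_+$ has mass $w\ge\theta$ on this row. Let $B$ equal $D_+/w$ on the row and zero elsewhere, and let $A=\chi_y$. By Lemma 1(b), $S\le-\theta$ on the support of $B$. Also $\frac\theta2B\le D_+\le P$, so the new matrix is non-negative.

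Lemma 1(b) now gives $\|D\|_\infty\le2\epsilon+2\sqrt{2\Delta_k}$.

Next take a factorization of $P_{k+1}^*$ whose smallest weight is $\lambda_{k+1}\le1/(k+1)$. If this weight is zero, then $\Delta_k=0$. Otherwise $P^*_{k+1}+\lambda_{k+1}(H_1-H_{k+1})$ lies in $\mathcal Q_k$. By Lemma 1(a) and eqn. 6, applied to $P^*_{k+1}$, its loss is at most $L_{k+1}+2\lambda_{k+1}^2$. Thus $\Delta_k\le2/(k+1)^2$.

Finally, if $P_0\in\mathcal Q_r$ then $L_r\le\|E\|_F^2$, while $L_k\ge\|E\|_F^2-4\epsilon$ for all $k$ by eqn. 5. Telescoping gives $\sum_{k\ge r}\Delta_k\le4\epsilon$. □

**Proof of Proposition 2:** The $1\times2$ matrices $P_0=(1,0)$ and $G=(1-\epsilon,\epsilon)$ give error $\epsilon$ for every $k$. For the other term, put

$$s=K-r+1,\qquad\delta=\tfrac14\min\{1/K,\sqrt{\epsilon/s}\},\qquad b=2\delta,\qquad N=\lceil b^2/\epsilon^2\rceil .$$

This choice of $N$ gives

$$b/\sqrt N\le\epsilon\qquad\text{and}\qquad b\sqrt N\le b+b^2/\epsilon. \tag{7}$$

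The matrix $G$ has rows $0,\dots,K$, with pairwise disjoint supports. Rows $1,\dots,r-1$ have one entry $b$ each. Rows $r,\dots,K$ have $N$ entries $b/\sqrt N$ each. Row $0$ has the entry $G_{00}=\delta$. The mass placed so far is at most $\delta+Kb+sb^2/\epsilon\le\frac34+\frac14$. Spread the remaining mass evenly in row $0$ over $n\ge16/\delta^2$ further columns. Then

$$GG^\top=\mathrm{diag}(g,b^2,\dots,b^2),\qquad g\le\delta^2+1/n .$$

Form $P_0$ by moving the entries of rows $r,\dots,K$ into row $0$, keeping their columns. It has $r$ non-zero rows, so $P_0\in\mathcal Q_r$. By eqn. 7, $\|G-P_0\|_\infty\le\epsilon$.

Fix $k\le K$. Keep rows $1,\dots,k$ of $G$, zero the others, and spread the missing mass evenly in row $1$ over the $n$ further columns. This shows that

$$L_k\le\|G\|_F^2-kb^2+1/n .$$

Let $\Pi$ be the orthogonal projector onto the column space of $P_k^*$. Its trace is at most $k$, so

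$$\begin{aligned}L_k&=\|G\|_F^2-\mathrm{tr}(\Pi GG^\top)+\|\Pi G-P_k^*\|_F^2\\&\ge\|G\|_F^2-kb^2+(b^2-g)\Pi_{00}+\|\Pi G-P_k^*\|_F^2 .\end{aligned}$$

Since $b^2-g\ge2\delta^2$ and $1/n\le\delta^2/16$, we get $\Pi_{00}\le1/32$ and $\|\Pi G-P_k^*\|_F\le\delta/4$. As $(\Pi G)_{00}=\delta\Pi_{00}$, it follows that $(P_k^*)_{00}\le\delta/2$, whereas $(P_0)_{00}=\delta$. □

**Proof of Proposition 3:** By Lemma 1 it suffices to bound $\sigma$ and $\theta$ by $\sqrt d\,\eta^{d/(2d-1)}$. For $z>0$ put

$$B_z=\{x:S(x)\le-z\},\qquad t=(\eta/z)^{1/(d-1)} .$$

Let $H=\otimes_i\mathbf u_i$ be a factor of positive weight. Lemma 1(a) gives $0\le-zH(B_z\cap Z)+\eta H(Z)$ for every slice $Z$, that is,

$$H(B_z\cap Z)\le t^{d-1}H(Z).$$

Let $x\in B_z$ with $H(x)>0$. Among the $d$ slices through $x$, let $Z$ have the least mass, namely $H(Z)=a=\min_i\mathbf u_i(x_i)>0$. Then $a^d\le H(x)\le t^{d-1}a$, so $a\le t$. We have shown:

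$$\text{each }x\in B_z\text{ with }H(x)>0\text{ lies in a slice }Z\text{ with }H(B_z\cap Z)\le t^d. \tag{8}$$

*Bounding $\sigma$.* Suppose $\sigma>0$ and take $z=\sigma$. Some $x\in B_z$ has $P(x)\ge\sigma$. By eqn. 8, every factor of positive weight has $H(x)\le t^d$. Hence $\sigma\le(\eta/\sigma)^{d/(d-1)}$, which rearranges to $\sigma\le\eta^{d/(2d-1)}$.

*Bounding $\theta$.* Suppose $\theta>0$ and take $z=\theta$. Let $M\ge1$ be the number of cells where $S\ge0$. Each cell lies in $d$ slices, so by Lemma 1(a) at most $dM$ slices meet the support of $P$. By eqn. 8, every factor of positive weight has $H(B_z)\le dMt^d$, and thus $P(B_z)\le dMt^d$.

By Lemma 1(b), $D\le-\theta$ on those $M$ cells, and every cell with $D>0$ lies in $B_z$. The entries of $D$ sum to zero and $D\le P$. Therefore

$$M\theta\le\sum_x(-D(x))_+=\sum_xD(x)_+\le P(B_z)\le dM(\eta/\theta)^{d/(d-1)} .$$

Cancelling $M$ gives $\theta\le d^{(d-1)/(2d-1)}\eta^{d/(2d-1)}\le\sqrt d\,\eta^{d/(2d-1)}$. □

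The proof of Proposition 4 rests on a lemma about unnormalized arrays. Let $d\ge3$, $1\le m\le k$, $0<a\le1$ and $b>0$, and let $b_j\ge b$ for $m<j\le k$. With $\mathbf e_0,\dots,\mathbf e_k$ the standard basis, define an array on $\{0,\dots,k\}^d$ by

$$T=\frac ba\sum_{j=1}^m\Big[(\mathbf e_j+a\mathbf e_0)^{\otimes d}-a^d\mathbf e_0^{\otimes d}\Big]+\sum_{j=m+1}^kb_j\,\mathbf e_j^{\otimes d}. \tag{9}$$

It vanishes at $o=(0,\dots,0)$. Raising that entry to

$$\delta=mba^{d-1}$$

turns $T$ into a sum of $k$ non-negative rank-1 arrays. The lemma says that every good fit with $k$ terms must raise it by a comparable amount.

**Lemma 2** *Let $P=\sum_{t=1}^kF_t$, where each $F_t$ is non-negative and of rank at most one. If $\|P-T\|_F^2\le mb^2/(36(d+1)^2)$, then $P(o)\ge4^{-d}\delta$.*

Proof: Put $\rho=\|P-T\|_F^2/b^2$. Let $x^j=(j,\dots,j)$, and let $y^{j,i}$ be $x^j$ with its $i$'th coordinate replaced by $0$. Define $k$ disjoint *groups* of cells:

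$$X_j=\{x^j,y^{j,1},\dots,y^{j,d}\}\ \ (1\le j\le m),\qquad X_j=\{x^j\}\ \ (m<j\le k).$$

For $j\le m$ we have $T(x^j)=b/a$ and $T(y^{j,i})=b$. Thus $T\ge b$ on all groups. Call a group *good* if $|P-T|\le b/2$ on it. At most $4\rho$ groups are not good. Independently for each cell $x$ of each good group, draw a *label* $t\in\{1,\dots,k\}$ with probability $\pi_x(t)=F_t(x)/P(x)$.

*Different groups rarely share a label.* For $j\ne l$, let $\omega_{jl}$ be the sum of $P^2$ over the cells whose set of non-zero coordinate values is exactly $\{j,l\}$. Since $T$ vanishes on these cells, $\sum_{j<l}\omega_{jl}\le\rho b^2$.

Take $x\in X_j$ and $y\in X_l$ in distinct good groups. Each has at most one zero coordinate. As $d\ge3$, some position $i$ has $x_i=j$ and $y_i=l$. Exchanging these two coordinates gives cells $x',y'$, each of which contains both $j$ and $l$. A rank-1 array satisfies $F_t(x)F_t(y)=F_t(x')F_t(y')$. So the probability that $x$ and $y$ receive the same label is

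$$\frac{\sum_tF_t(x')F_t(y')}{P(x)P(y)}\le\frac{4P(x')P(y')}{b^2}\le\frac{4\omega_{jl}}{b^2}.$$

Call a group *isolated* if it is good and shares no label with another good group. Let $V$ be the number of groups that are not isolated. A group has at most $d+1$ cells, and each coincidence of labels affects two groups. Hence

$$\mathbb E V\le4\rho+8(d+1)^2\rho\le9(d+1)^2\rho\le m/4 .$$

*Most groups have a single label.* The $k-V$ isolated groups use disjoint non-empty sets of labels, and there are only $k$ labels. So at most $V$ of them use more than one label. Let $Y$ count the $j\le m$ for which $X_j$ is isolated and has a single label. Then $Y\ge m-2V$, and $\mathbb EY\ge m/2$.

*Such groups contribute to the cell $o$.* Let $X_j$ be good, with $j\le m$. The rank-1 identity $F_t(o)F_t(x^j)^{d-1}=\prod_iF_t(y^{j,i})$, together with $F_t(x^j)\le P(x^j)\le2b/a$ and $P(y^{j,i})\ge b/2$, gives for every $t$

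$$F_t(o)\ge\frac{(b/2)^d}{(2b/a)^{d-1}}\prod_{i=1}^d\pi_{y^{j,i}}(t)=2\cdot4^{-d}\,ba^{d-1}\prod_{i=1}^d\pi_{y^{j,i}}(t). \tag{10}$$

Condition on the labels $t_l$ of the diagonal cells $x^l$ of all good groups. Let $R$ be the set of $j\le m$ such that $X_j$ is good and $t_j$ differs from all the other $t_l$. Every index counted by $Y$ lies in $R$. For $j\in R$, the product in eqn. 10 at $t=t_j$ is the conditional probability that $X_j$ has a single label. The labels $t_j$ with $j\in R$ are distinct, so

$$P(o)\ge\sum_{j\in R}F_{t_j}(o)\ge2\cdot4^{-d}\,ba^{d-1}\;\mathbb E\big[Y\mid(t_l)_l\big].$$

Taking expectations gives $P(o)\ge4^{-d}mba^{d-1}$. □

**Proof of Proposition 4:** Put

$$q=k^{(2d-2)/(2d-1)},\qquad m=\lfloor q/(d+2)\rfloor .$$

If $m=0$, then $k$ is bounded in terms of $d$, and the claim follows from Proposition 2 with $r=K=k$. So assume $m\ge1$. Then $m\ge q/(2d+4)$ and $(d+1)m<k$. Set

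$$\kappa=\frac1{72(d+1)^2},\qquad a=\Big(\frac\kappa m\Big)^{1/(2d-2)},\qquad b=c\min\Big\{\frac1k,\sqrt{\frac\epsilon m}\Big\},\qquad N=\Big\lceil\frac{b^2}{\epsilon^2}\Big\rceil,$$

where $c>0$ depends only on $d$ and satisfies $c(2^d/\kappa+1)+dc^2\le1/2$. Eqn. 7 holds for these $b$ and $N$. Moreover,

$$\delta^2=\kappa mb^2,\qquad m/a\le q^{(2d-1)/(2d-2)}/\kappa=k/\kappa .$$

*The data.* Take $T$ from eqn. 9 with $b_j=b$ for $m<j<k$. Let $J=\{m+1,\dots,(d+1)m\}$. Form $G$ from $T$ by replacing, in the last mode, each slice with index $j\in J$ by $N$ copies, each scaled by $1/\sqrt N$. The single entry $b$ of that slice becomes a rank-1 fiber of $N$ entries $b/\sqrt N$. Apart from the entry $b_k$, the mass of $G$ is at most

$$2^dmb/a+kb+dm\,b^2/\epsilon\le c(2^d/\kappa+1)+dc^2\le1/2 .$$

Choose $b_k\ge1/2$ so that $G$ is a probability array. Note that $b_k\ge b$ and $b_k\ge mb\ge\delta$.

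*The true array.* Form $P_0$ from $G$ by moving each fiber entry from its cell $(j,\dots,j,s)$ to the cell $(m+1,\dots,m+1,s)$, where $s$ is a copy of $j\in J$. By eqn. 7, $\|G-P_0\|_\infty\le\epsilon$. The $dm$ fibers have become one fiber. Each bracket in eqn. 9 is a sum of $d$ non-negative rank-1 arrays:

$$\sum_{i=1}^d(a\mathbf e_0)^{\otimes(i-1)}\otimes\mathbf e_j\otimes(\mathbf e_j+a\mathbf e_0)^{\otimes(d-i)} .$$

So $P_0$ is a sum of $dm+1+(k-(d+1)m)\le k$ such arrays. Thus $P_0\in\mathcal Q_k$, and $P_0(o)=0$.

*The fit.* Moving mass $\delta$ in $G$ from the cell $(k,\dots,k)$ to $o$ gives an element of $\mathcal Q_k$. Hence

$$\|G-P_k^*\|_F^2\le2\delta^2=\frac{mb^2}{36(d+1)^2}.$$

Consider the linear map that replaces each set of $N$ copied slices by their sum divided by $\sqrt N$. It sends $G$ to $T$, preserves non-negative rank-1 arrays, and leaves the entry at $o$ unchanged. By Cauchy-Schwarz it does not increase the Frobenius norm. Lemma 2, applied to the image of $P_k^*$, gives

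$$P_k^*(o)\ge4^{-d}\delta=4^{-d}c\sqrt\kappa\,\min\{\sqrt m/k,\ \sqrt\epsilon\}.$$

Since $\sqrt m/k\ge k^{-d/(2d-1)}/\sqrt{2d+4}$, the claim follows. □

**Proof of Proposition 5:** If $G$ is a probability array and $P_0\in\mathcal Q_k$, then $\|G-P_k^*\|_F^2\le\|E\|_F^2\le\epsilon\|E\|_1\le2\epsilon$. This gives $\overline W_d\le\sqrt{2\epsilon}+\epsilon$. In view of eqn. 3, it remains to prove the two lower bounds, and it suffices to do so for matrices.

Fix $k\ge2$. Fix $0<c<2$ in the case of $W_2$, and $0<c<\sqrt2$ in the case of $\overline W_2$. Asymptotic notation refers to $\epsilon\to0$, with constants depending on $k$ and $c$. Put $\delta=c\sqrt\epsilon$ and $t=\epsilon^{-1/8}$, and define the $k\times k$ matrices

$$A=\delta\begin{pmatrix}0&t\mathbf e_1^\top\\t\mathbf e_1&t^2I_{k-1}\end{pmatrix},\qquad A'=\delta\begin{pmatrix}1&t\mathbf e_1^\top\\t\mathbf e_1&t^2I_{k-1}\end{pmatrix}.$$

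Both have mass $o(1)$, and $A'$ is a sum of $k-1$ non-negative rank-1 matrices. Let $w$ be one minus the mass of $A$. Let $U$ be the uniform $k\times N$ probability matrix, with $N$ chosen below. For small $\epsilon$, both

$$P_0=\begin{pmatrix}A&wU\\0&0\end{pmatrix}\qquad\text{and}\qquad P_1=\begin{pmatrix}A'&0\\0&(w-\delta)U\end{pmatrix}$$

lie in $\mathcal Q_k$. Let $\beta(P)$ denote the mass of $P$ in the lower $k$ rows. We first show that $\beta=\beta(P_k^*)$ is bounded away from zero.

*General noise.* Take $N=\lceil\epsilon^{-2}\rceil$. Let $E=-\epsilon$ on the upper rows and $E=\epsilon$ on the lower rows. Every probability matrix $P$ then satisfies

$$\|G-P\|_F^2-\|E\|_F^2=\|P-P_0\|_F^2-4\epsilon\beta(P).$$

At $P_1$ this equals $(c^2-4+o(1))\epsilon$. Hence $\beta\ge1-c^2/4-o(1)$.

*Probability data.* Take $N=\lceil1/(k\epsilon)\rceil$, and let $G$ be block diagonal with blocks $A$ and $wU$. Then $\|G-P_0\|_\infty\le\epsilon$ and $\|G-P_1\|_F^2=(c^2+o(1))\epsilon$. By eqn. 3, the first $k$ columns of $P_k^*$ have mass $o(1)$. So on each of the two right-hand blocks, the masses of $P_k^*$ and $G$ differ by $1-\beta+o(1)$. Each block has $(1+o(1))/\epsilon$ cells, and Cauchy-Schwarz gives $L_k\ge(2(1-\beta)^2-o(1))\epsilon$. Hence $\beta\ge1-c/\sqrt2-o(1)$.

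In both cases some term $F=\lambda_jH_j$ of $P_k^*$ has a lower row of mass at least $\beta/k^2$. By eqn. 3, the entries of that row are at most $2\sqrt\epsilon$. All rows of $F$ are multiples of it and have mass at most one, so $\|F\|_\infty=O(\delta)$.

Let $M$ be the upper left $k\times k$ block of $P_k^*-F$. It has rank at most $k-1$, and $M=A+O(\delta)$ entrywise by eqn. 3. Thus

$$M=\begin{pmatrix}M_{11}&\mathbf p^\top\\\mathbf q&B\end{pmatrix},\qquad\mathbf p,\mathbf q=\delta t\,\big(\mathbf e_1+O(1/t)\big),\qquad B=\delta t^2\big(I+O(1/t^2)\big).$$

For small $\epsilon$ the block $B$ is invertible. Since $M$ is singular, $M_{11}=\mathbf p^\top B^{-1}\mathbf q=(1+o(1))\delta$. Therefore $(P_k^*)_{11}\ge M_{11}=(c+o(1))\sqrt\epsilon$, whereas $(P_0)_{11}=0$. Letting $c$ tend to $2$, respectively $\sqrt2$, completes the proof. □
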